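# Can Model Errors on Chaotic Data Streams Be Random? A Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential tests that monitor the errors of a trained model assume that the monitored scores are i.i.d. or martingale differences. Such tests have been applied to noiseless chaotic streams, and we ask whether any model can satisfy their assumptions there. We prove that for every $C^2$ diffeomorphism with an ergodic Sinai–Ruelle–Bowen (SRB) measure, and **every** Lipschitz error function, each error is almost surely a function of the earlier errors. Delay-embedding theorems give this conclusion only for typical functions. On surfaces we find the exact threshold: all error functions with modulus of continuity $\omega$ are determined by their past if and only if $\int_0^1dr/\omega(r)=\infty$. In contrast, the cat map admits martingale errors of every Hölder exponent below one. Finally, self-predictability yields detectors whose Average Run Length (ARL) tends to infinity and which stop at the first altered error with probability tending to one.

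## 1 Introduction

Consider a Decision Maker (DM) who feeds a data stream to a pretrained model and keeps only the clipped scalar errors. Stamtelis and Koutsopoulos [1] build sequential hypothesis tests and Change Point Detection (CPD) procedures from these errors. Their guarantees require i.i.d. errors, or scores that form a Martingale Difference Sequence (MDS). They motivate this by arguing that a good model absorbs the temporal structure of the data.

One of their benchmarks is the Hénon map, observed without noise. The raw data are then determined by their past, so a nonzero score cannot be an MDS in the filtration of the observations. However, the concentration arguments need the MDS property only in the filtration of the scores, which may be much smaller. Chaos alone does not exclude this: by Sinai's theorem [2], every ergodic system of positive entropy has nonconstant i.i.d. observables. We therefore ask:

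*Can a model, however it is designed or trained, turn a smooth chaotic stream into errors that are unpredictable from their own past?*

The answer depends on the regularity of the error function. Lipschitz models never can, in any dimension. On surfaces, the dividing line is Osgood's condition, familiar from uniqueness for differential equations. Every error function with modulus $r\log(1/r)$ is predictable, while some with modulus $r\log^{1+\varepsilon}(1/r)$ are not.

## 2 Literature Review

**Prediction from Delay Coordinates.** Takens [3] and Sauer, Yorke and Casdagli [4] showed that finitely many values of a generic, or prevalent, observable determine the state. The strongest results we know in this direction are due to Barański, Gutman and Śpiewak [5, 6]. They prove almost sure predictability for prevalent Lipschitz observables, with a number of delays controlled by the dimension of the measure.

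All these theorems allow an exceptional set of observables, and our question concerns exactly that set. Clipping makes an error function constant on an open set, and the hope behind [1] is that training produces a very special function. We show that for SRB measures, prediction from the whole past has no Lipschitz exceptions.

**Entropy and Determinism.** Hochman [7] studies systems in which all continuous functions are predictable, a property that forces zero entropy. Our systems have positive entropy, so some continuous functions are unpredictable, and we determine how regular they can be.

**Origins of the Techniques.** Theorem 1 refines Ruelle's inequality [8] and uses its covering argument. The matching lower bound adapts the Jacobian computation of Ledrappier and Strelcyn [9]. Extracting asymptotic pairs from entropy is in the spirit of Blanchard, Host and Ruette [10], and our return arcs resemble the nice intervals of Martens [11]. Lemma 4 and the staircase in Appendix A.4 are versions of known facts about Beurling–Carleson sets [12, 13].

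## 3 Main Results

**Problem Setting.** Let $T$ be a $C^2$ diffeomorphism of a compact Riemannian manifold $M$, and let the state $x$ have an ergodic invariant law $\mu$. Compactly supported measures for diffeomorphisms of $\mathbb R^d$ are included, by extending the map from a large ball to the sphere.

A model with finite look-back produces errors
$$e_t=g_t(x),\qquad g_t=g\circ T^t,$$
for some $g:M\to\mathbb R$. If the sensor and the model are locally Lipschitz, as LSTMs and ReLU networks are, then $g$ is Lipschitz, with or without clipping. So is the function that gives the score $\phi_t=(e_t-\mathbb Ee_t)^2-\operatorname{Var}e_t$ of [1].

Let $\mathcal E_t=\sigma(g_s:s\le t)$ and $\mathcal E_\infty=\sigma(g_s:s\in\mathbb Z)$. We call $g$ **self-predictable** if $g_1$ is $\mathcal E_0$-measurable modulo null sets. Equivalently, the *innovation entropy*
$$\iota(g)=\sup_q H\big(q(g_1)\mid\mathcal E_0\big)$$
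vanishes, where $q$ ranges over finite-valued Borel functions.

**Unobservable Directions.** Write $T_xM=E^u(x)\oplus E^{cs}(x)$ for the Oseledets splitting into positive and nonpositive Lyapunov exponents, and $\lambda^+$ for the sum of the positive exponents. Suppose that $g$ is Lipschitz and differentiable along $E^u$ almost everywhere, with derivative $d^ug$. Define
$$K(x)=\bigcap_{t\in\mathbb Z}\ker d^ug_t(x)\subset E^u(x),\qquad \lambda_K=\int\log\big|\det DT|_K\big|\,d\mu .$$
The invariant bundle $K$ consists of the unstable directions that no error detects to first order. Let $h(T\mid\mathcal E_\infty)$ be the entropy of $T$ relative to the error process.

**Theorem 1.** *For every ergodic $\mu$ and every such $g$,*
$$\iota(g)+h(T\mid\mathcal E_\infty)\le\lambda_K .$$

For constant $g$, this is Ruelle's inequality. In general, it says that only unobservable expansion can supply new randomness to the errors. Under the following assumption, the second term uses all of this supply.

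**Assumption 1.** *The measure $\mu$ is SRB: it has a positive exponent, and its conditional measures on unstable manifolds are absolutely continuous.*

**Theorem 2.** *Under Assumption 1, every Lipschitz $g$ is self-predictable. Moreover, the error process has Kolmogorov–Sinai entropy exactly $\lambda^+-\lambda_K$.*

Any dimension and any number of zero exponents are allowed.

**The Exact Threshold.** A *modulus* is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. We call $g$ *$\omega$-continuous* if $|g(x)-g(y)|\le L\,\omega(d(x,y))$ for some $L$.

**Theorem 3.** *Let Assumption 1 hold, with $\dim E^u=1$ and no zero exponent. Every $\omega$-continuous $g$ is self-predictable if and only if*
$$\int_0^1\frac{dr}{\omega(r)}=\infty .\tag{1}$$

On a surface, the two extra hypotheses are automatic. Indeed, the entropy is positive, so Ruelle's inequality for $T^{-1}$ gives a negative exponent.

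**Corollary 1.** *Let $g$ be Lipschitz in the setting of Theorem 2, or $\omega$-continuous with (1) in the setting of Theorem 3. If $(g_t)_{t\ge1}$ is i.i.d., strongly mixing, or an MDS in some filtration, then $g$ is almost surely constant.*

The corollary applies to both $e_t$ and $\phi_t$. Its martingale statement fails for slightly rougher functions.

**Theorem 4.** *Let $T$ be a hyperbolic automorphism of the two-torus, with Lebesgue measure. For every $\alpha<1$, there is a nonzero $\alpha$-Hölder $g$ such that $(g_t)$ is an MDS.*

**CPD Extension.** The DM can exploit self-predictability by predicting the errors themselves. Let $g$ be bounded, and put
$$\Psi_m(e_{-m:-1})=\mathbb E[e_0\mid e_{-m:-1}],\qquad \delta_m=\mathbb E|e_0-\Psi_m(e_{-m:-1})|.$$
Let $e'_t$ be the errors actually observed. They equal the null errors $e_t$ up to a change time $\tau^*\ge0$, and are arbitrary random variables afterwards. With $m$ past errors in memory, the DM stops at
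$$\hat\tau_m=\inf\{t\ge1:|e'_t-\Psi_m(e'_{t-m:t-1})|>\sqrt{\delta_m}\}.$$

**Theorem 5.** *If $g$ is self-predictable, then $\delta_m\to0$, and the ARL of $\hat\tau_m$ is at least $1/(2\sqrt{\delta_m})$. If $\tau^\dagger=\inf\{t:e'_t\ne e_t\}$ is almost surely finite, then $\mathbb P(\hat\tau_m=\tau^\dagger)\to1$ as $m\to\infty$.*

The change need not increase the mean or the variance of the errors. The proofs are given in Appendix A.

## 4 Examples

**Hénon Map.** Benedicks and Young [14] constructed SRB measures for a positive-measure set of Hénon parameters. Theorems 2 and 3 apply to all of them. We know of no proof that the parameters used in [1] admit an SRB measure, but Theorem 1 does not need one. Suppose that the unclipped error is $C^1$ and equals the clipping level with probability zero. Then, for any ergodic measure, the errors are self-predictable unless $d^ug=0$ almost everywhere.

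**Horseshoe.** A smooth function equal to $0$ and $1$ on the two strips of a horseshoe is i.i.d. under a Bernoulli measure. Assumption 1 therefore cannot be dropped from Theorem 2.

**Solenoid.** On the solenoid attractor over $\theta\mapsto2\theta$, take $g=\cos2\pi\theta$. Then $g_1=2g_0^2-1$, but the sign of $g_0$ is independent of all later values. Past and future therefore cannot be exchanged in Theorem 2.

**Discussion.** Our results concern the hypotheses of [1] and do not contradict its measured error rates. A self-predictable sequence can look independent over short windows, and can obey concentration inequalities. For Lipschitz models on noiseless SRB streams, such inequalities cannot be justified by assuming that the errors are independent, strongly mixing or an MDS.

## 5 Conclusion

On a noiseless SRB stream, the errors of every Lipschitz model are determined by their own past. On surfaces, Osgood's condition is the exact limit of this phenomenon. We leave open whether the same threshold holds with several positive exponents, how fast $\delta_m$ decays, and what remains under small observation noise.

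# Supplementary Material

## A Proofs

### A.1 Mathematical Prerequisites

For any function $Z$ on $M$, write $Z_t=Z\circ T^t$. Partitions are identified with their $\sigma$-fields, modulo null sets. Let $\Lambda\ge1$ bound $\|DT^{\pm1}\|$. The word *leaf* refers to an unstable manifold $W^u(x)$ with its induced metric.

We use the following standard entropy facts [17].

- A discrete $Z$ with $H(Z)<\infty$ is measurable for the Pinsker $\sigma$-field if and only if $H(Z_1\mid Z_0,Z_{-1},\dots)=0$.
- $h(T\mid\mathcal E_\infty)$ is the supremum of $H(Z\mid Z_{-1},Z_{-2},\dots,\mathcal E_\infty)$ over finite-valued $Z$. Adding the entropy of the error process to it gives $h_\mu(T)$.
- Along finite partitions $Z$ whose diameters tend to zero, $H(W\mid Z)\to0$ for every finite-valued $W$, and $H(Z\mid Z_m,Z_{2m},\dots,\mathcal E_\infty)\to m\,h(T\mid\mathcal E_\infty)$.

**Lemma 1 (Pesin theory [9, 15, 16]).** *Let $\mu$ be ergodic with a positive exponent.*

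*(a) There is a measurable partition $\xi$, refined by $T^{-1}\xi$, such that for almost every $x$ the atom $\xi(x)$ is a bounded neighborhood of $x$ in $W^u(x)$. There is $\kappa>0$ such that, for almost every $x$ and every bounded $D\subset W^u(x)$, the leaf diameter of $T^{-n}D$ is at most $e^{-\kappa n}$ for all large $n$.*

*(b) If $\mu$ is SRB, then $h_\mu(T)=\lambda^+$. On almost every atom of $\xi$, the conditional measure has a density with respect to leaf volume that is bounded above and away from zero.*

*(c) A measurable function that is constant on $W^u(x)$ for almost every $x$ is Pinsker-measurable.*

*(d) If no exponent is zero, there is a discrete $A$ with $H(A)<\infty$ such that, for almost every $x$, the equalities $A_t(y)=A_t(x)$ for all $t\le0$ imply $y\in W^u(x)$.*

**Lemma 2 (Information balance).** *Let $Z$ be discrete with $H(Z)<\infty$, let $q$ be finite-valued, and put $W=(q(g_t))_{n-m<t\le n}$. Then*
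$$H(Z_m\mid Z,\mathcal E_n)\ \ge\ m\,H(q(g_1)\mid\mathcal E_0)-H(W\mid Z)+H(Z\mid Z_m,\mathcal E_\infty).$$

*Proof.* Expand $H(Z,Z_m\mid\mathcal E_n)$ in both orders. By stationarity, $H(Z_m\mid\mathcal E_n)=H(Z\mid\mathcal E_{n-m})$. Hence
$$H(Z_m\mid Z,\mathcal E_n)=\big[H(Z\mid\mathcal E_{n-m})-H(Z\mid\mathcal E_n)\big]+H(Z\mid Z_m,\mathcal E_n).$$
Since $W$ is $\mathcal E_n$-measurable, the bracket is at least
$$I(Z;W\mid\mathcal E_{n-m})\ge H(W\mid\mathcal E_{n-m})-H(W\mid Z).$$
The chain rule gives $H(W\mid\mathcal E_{n-m})\ge m\,H(q(g_1)\mid\mathcal E_0)$. Finally, replacing $\mathcal E_n$ by $\mathcal E_\infty$ can only decrease the last term. ∎

The next lemma replaces the constant rank theorem, which is unavailable for Lipschitz maps.

**Lemma 3 (Functional dependence).** *Let $O\subset\mathbb R^{r+k}$ be bounded and open, with $k\ge1$. Let $F=(f_j)$ be a countable family of locally Lipschitz functions whose gradients span an $r$-dimensional space almost everywhere. Call a Borel set good if, for some $r$-tuple $G$ of the $f_j$, the derivative $dG$ has rank $r$ on the set and $F$ is a Borel function of $G$ there. Then countably many good sets cover almost all of $O$.*

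*Proof.* If $r=0$, then $F$ is locally constant, so let $r\ge1$. At almost every point, some $r$-tuple $G$ is differentiable with rank $r$. Move this point to the origin and choose affine coordinates $(s,t)\in\mathbb R^r\times\mathbb R^k$ in which, up to an additive constant,
$$G(s,t)=s+o(|s|+|t|).$$
Let $D\subset\mathbb R^r$ and $D'\subset\mathbb R^k$ be the closed balls of radius $\rho$. For small $\rho$, we have $|G-s|<\rho/4$ on $D\times D'$.

Take a smooth $0\le\chi\le1$ supported in $\{|y|<\rho/2\}$ and equal to one on $\{|y|\le\rho/4\}$. Put $\Delta=\det\partial_sG$. Let $\nu_t$ be the image under $F(\cdot,t)$ of the signed measure $\chi(G)\Delta\,ds$ on $D$. The map $G(\cdot,t)$ has degree one over the support of $\chi$, so $\nu_t$ has total mass $\int\chi$.

For a polynomial $\psi$ in finitely many coordinates, consider the form
$$\Omega=\psi(F)\chi(G)\,dG_1\wedge\dots\wedge dG_r .$$
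By mollification, its weak exterior derivative is $d(\psi(F)\chi(G))\wedge dG_1\wedge\dots\wedge dG_r$. This vanishes by the rank hypothesis. Also, $\Omega$ vanishes near $\partial D\times D'$. Testing $d\Omega=0$ against $(k-1)$-forms in $t$ gives
$$\int\partial_i\eta(t)\,\nu_t(\psi)\,dt=0$$
for every $i$ and every smooth $\eta$ supported inside $D'$. Thus $\nu_t(\psi)$ is almost everywhere constant in $t$. Polynomials with rational coefficients determine these compactly supported measures, so for some $t_0$ we have $\nu_t=\nu_{t_0}$ for almost every $t$.

The measure $\nu_{t_0}$ is carried by the compact set $Y=F(D\times\{t_0\})$. For almost every $t$, it follows that
$$\int_D\mathbf 1_Y(F)\,\chi(G)\,\Delta\,ds=\int\chi .$$
Since $\Delta$ is bounded, the set $U=\{F\in Y,\ \Delta\ne0\}\subset D\times D'$ has measure at least $c\rho^{r+k}$, with $c>0$ independent of $\rho$.

By the area formula [18], almost every value of $G(\cdot,t_0)$ has finitely many preimages in $D$. The points of $U$ at which $G$ takes an exceptional value form a null set, because $\Delta\ne0$ there. On the rest of $U$, the map $F$ takes finitely many values for each value of $G$. By the Lusin–Novikov theorem, this set is a countable union of good sets.

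Now take a countable union of good sets with maximal measure. It contains every such $U$ up to a null set, so it has positive lower density almost everywhere in $O$. By Lebesgue's density theorem, its complement is null. ∎

**Lemma 4 (Osgood functions).** *Let $\omega$ satisfy (1), and let $f$ be $\omega$-continuous on a compact interval $J$ with $|J|\le1$. Let $I_j\subset J$ be disjoint open intervals with*
$$\sum_j|I_j|=|J|,\qquad\sum_j|I_j|\log(1/|I_j|)<\infty .$$
*If $f$ agrees at the two ends of each $I_j$, then $f$ is constant on $J\setminus\bigcup_jI_j$.*

*Proof.* Take $a<b$ in this residual set and $0<r<1$. Remove from $[a,b]$ the intervals $I_j$ longer than $r$. They contribute nothing to $f(b)-f(a)$. What remains can be cut into at most $1+\sum_j\min(1,|I_j|/r)$ intervals of length at most $r$. Hence
$$\frac{|f(b)-f(a)|}{L\,\omega(r)}\le1+\sum_j\min(1,|I_j|/r).$$
The right side has integral $1+\sum_j|I_j|(1+\log(1/|I_j|))<\infty$ over $(0,1)$. By (1), $f(a)=f(b)$. ∎

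### A.2 Proof of Theorem 1

Put $V=K\oplus E^{cs}$, and let $L$ be a Lipschitz constant of $g$.

**Step 1: Observable directions grow.** We claim that for almost every $x$ and every $w\in E^u(x)\setminus K(x)$,
$$\limsup_{t\to\infty}\tfrac1t\log|d^ug_t(x)w|>0.\tag{2}$$
At each point, finitely many of the kernels already intersect in $K$. So there are $n_0$, $c>0$ and a set of positive measure on which
$$\max_{|j|\le n_0}|d^ug_j(z)w'|\ge c\operatorname{dist}(w',K(z))\quad\text{for all }w'\in E^u(z).$$
Almost every orbit visits this set infinitely often. By invariance of $K$,
$$\operatorname{dist}(DT^tw,K(T^tx))\ge\frac{\operatorname{dist}(w,K(x))}{\|DT^{-t}|_{E^u(T^tx)}\|},$$
and the right side grows exponentially. This proves (2).

**Step 2: Level sets are almost tangent to $V$.** Fix $\delta>0$. We claim that for almost every $x$ there is an $n$ with the following property:

$(*)$ If $d(x,y)\le1/n$ and $g_t(y)=g_t(x)$ for $|t|\le n$, then $\operatorname{dist}(\exp_x^{-1}y,V(x))\le\delta\,d(x,y)$.

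Otherwise, a sequence of counterexamples has a limiting unit direction $v=v^u+v^{cs}\notin V(x)$. Fix $t$. Along this sequence, $T^ty=\exp_{T^tx}(r\,DT^tv+o(r))$ with $r=d(x,y)\to0$. Compare the value of $g$ at this point, which equals $g(T^tx)$, with its value at $\exp_{T^tx}(r\,DT^tv^u)$. Dividing by $r$ gives
$$|d^ug_t(x)v^u|\le L\,|DT^tv^{cs}| .$$
The right side grows subexponentially as $t\to\infty$. Since $v^u\notin K(x)$, this contradicts (2).

**Step 3: Counting cells.** Fix $m$ and take $\delta=\Lambda^{-m}$. Let $M_n$ be the set of points satisfying $(*)$, so that $\mu(M_n)\uparrow1$. Let $Z$ be the Voronoi partition of a maximal $\varepsilon$-separated set. Below, $C$ depends only on $M$.

Let $x\in M_n$, and let $\varepsilon$ be small in terms of $m$ and $n$. Suppose that $y$ shares the cell of $x$ and its errors up to time $n$. In exponential coordinates at $T^mx$, the point $T^my$ is then within $3\varepsilon$ of the ellipsoid
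$$DT^m\{v\in V(x):|v|\le2\varepsilon\}.$$
So $Z_m(y)$ has at most $N_m(x)=C\prod_i\max(1,s_i)$ possible values, where the $s_i$ are the singular values of $DT^m|_{V(x)}$. For any $x$, it has at most $C\Lambda^{m\dim M}$ possible values. Therefore
$$H(Z_m\mid Z,\mathcal E_n)\le\int\log N_m\,d\mu+\mu(M_n^c)\log(C\Lambda^{m\dim M}).$$
Apply Lemma 2. Let $\varepsilon\to0$, then $n\to\infty$, and take the supremum over $q$. We obtain
$$m\,\iota(g)+m\,h(T\mid\mathcal E_\infty)\le\int\log N_m\,d\mu .$$
By Oseledets' theorem and bounded convergence, $\frac1m\int\log N_m\,d\mu$ tends to the sum of the positive exponents on $V$, which is $\lambda_K$. ∎

### A.3 Proof of Theorem 2

By Rademacher's theorem on leaves and Lemma 1(b), $g$ is differentiable along $E^u$ almost everywhere. It suffices to prove
$$h(T\mid\mathcal E_\infty)\ge\lambda_K.\tag{3}$$
Theorem 1 then gives $\iota(g)=0$ and equality in (3), and the entropy formula follows from $h_\mu(T)=\lambda^+$. Let $k=\dim K$, which is almost everywhere constant. If $k=0$, then (3) is trivial, so let $k\ge1$.

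**Step 1: Conditional measures.** Let $F=(g_t)_{t\in\mathbb Z}$ and $\zeta=\xi\vee\mathcal E_\infty$. On almost every atom of $\xi$, the conditional measure is equivalent to leaf volume and is carried by the interior of the atom. Lemma 3 therefore applies in charts of this interior, with $r=\dim E^u-k$.

On a good set, conditioning on $F$ is the same as conditioning on $G$, and $\ker dG=K$ almost everywhere. By the coarea formula [18], the resulting conditional measures are absolutely continuous with respect to Hausdorff measure $\mathcal H^k$ on countably rectifiable sets tangent to $K$.

The conditional measure $\mu_x^\zeta$ is a countable mixture of such measures, so it has the same form. Let $\rho(x)\in(0,\infty)$ be its $\mathcal H^k$-density at $x$. This function is measurable, since almost everywhere it is a constant multiple of $\lim_{s\to0}s^{-k}\mu_x^\zeta(B(x,s))$.

**Step 2: Entropy.** The partition $T^{-1}\zeta=T^{-1}\xi\vee\mathcal E_\infty$ cuts almost every atom of $\zeta$ into countably many pieces, because atoms of $T^{-1}\xi$ have interior in their leaves. Hence
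$$p(x)=\mu_x^\zeta\big((T^{-1}\zeta)(x)\big)>0\quad\text{almost everywhere.}$$
By invariance, $T$ carries the normalized restriction of $\mu^\zeta_x$ to this piece onto $\mu^\zeta_{Tx}$. The area formula gives
$$-\log p=\log\big|\det DT|_K\big|+\log\rho\circ T-\log\rho .$$
Average this identity along an orbit. By recurrence, $\frac1n\log\rho(T^nx)$ tends to zero along a subsequence. Since $-\log p\ge0$, the ergodic theorem yields
$$H(T^{-1}\xi\mid\xi\vee\mathcal E_\infty)=\int-\log p\,d\mu=\lambda_K .$$
If $Z$ is finite-valued and $T^{-1}\xi$-measurable, then $Z_{-1},Z_{-2},\dots$ are $\xi$-measurable. Thus $H(Z\mid\xi\vee\mathcal E_\infty)\le h(T\mid\mathcal E_\infty)$. Taking the supremum over $Z$ proves (3). ∎

### A.4 Proof of Theorem 3

#### Case 1: The integral diverges

Suppose that $g$ is $\omega$-continuous and that $H(q(g_1)\mid\mathcal E_0)>0$ for some $q$. We derive a contradiction.

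Call two distinct points of a leaf *twins* if $g_t$ agrees at them for all $t\le0$. Call the arc between twins *balanced*. The map $T^{-1}$ sends balanced arcs to balanced arcs.

**Step 1: Twins exist.** Take $A$ from Lemma 1(d). Apply Lemma 2 with $m=1$, $n=0$ and $Z=(A_t,q(g_t))_{-l\le t\le0}$. Here $H(W\mid Z)=0$. Letting $l\to\infty$ gives
$$H\big(A_1,q(g_1)\mid(A_t)_{t\le0},\mathcal E_0\big)\ge H(q(g_1)\mid\mathcal E_0)>0 .$$
So the map $x\mapsto(A_t,g_t)_{t\le0}$ is not injective on any set of full measure. By Lemma 1(d), the points that have a twin form a set of positive measure.

Under backward iteration, the arc from such a point to its twin shrinks to length zero. Meanwhile, the orbit infinitely often visits points whose atom contains a leaf ball of some fixed radius around them. Hence a positive-measure family of atoms of $\xi$ contain closed balanced arcs of length at most one.

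**Step 2: Selecting arcs.** Select one such arc in each of these atoms, using the Jankov–von Neumann measurable selection theorem. After passing to a subfamily of positive measure, the arcs have length at least $c>0$, and the densities on their atoms lie in $[c,1/c]$.

The points that lie within leaf distance $e^{-\kappa n}$ of a selected endpoint in their own atom have measure at most $4e^{-\kappa n}/c$. Also, $T^{-n}(\xi(x))\subset\xi(T^{-n}x)$. By Borel–Cantelli and Lemma 1(a), almost every selected arc $J$ therefore satisfies, for all large $n$,
$$|T^{-n}J|\le e^{-\kappa n},\qquad T^{-n}J\text{ contains no selected endpoint}.\tag{4}$$
Keep only the arcs for which (4) holds for all $n\ge N$, with $N$ so large that they still have positive measure. Let $B$ be the union of their interiors, and put $R=T^N$. For a selected $J$ and $j\ge1$, the arc $R^{-j}J$ lies in a single atom. By (4), it is either contained in the interior of one selected arc or disjoint from $B$.

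**Step 3: Return arcs.** Let $\tau$ be the first return time to $B$ under $R$. If $z\in J$ returns to the selected arc $J'$, call $R^{-\tau(z)}J'$ a *return arc* of $J$. By Step 2, it is contained in $J$, the time $\tau$ is constant on its interior, and distinct return arcs have disjoint interiors. Each return arc is balanced and has length at least $c\Lambda^{-N\tau}$.

Kac's inequality, which does not require $R$ to be ergodic, gives $\int_B\tau\,d\mu\le1$. So for almost every $J$, the return arcs $I$ fill $J$ up to length zero, and
$$\sum_I|I|\log(1/|I|)\le\int_J\big(N\tau\log\Lambda+\log(1/c)\big)\,dz<\infty .$$
By concavity of $\omega$, every $g_t$ is $\omega$-continuous in arclength. Lemma 4 now gives, for almost every $J$ and every $t\in\mathbb Z$:

$(**)$ If $g_t$ agrees at the two ends of each return arc of $J$, then it is constant on the complement in $J$ of their interiors.

Each return arc has positive conditional measure. We may therefore discard a null family of arcs so that $(**)$ also holds for all arcs reached by successive returns.

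**Step 4: All errors are constant on selected arcs.** First let $t\le0$. Almost every $z\in J$ lies in nested arcs $J=I_0\supset I_1\supset\cdots$, where $I_j=R^{-\tau_j}J_j$ is pulled back from the $j$-th return of $z$. Return arcs are balanced, so $(**)$ applies to $g_{t-N\tau_j}$ on $J_j$. It shows that $g_t$ takes the same value at the ends of $I_j$ and of $I_{j+1}$. By (4), $|I_j|\to0$. Thus $g_t(z)$ equals the value at the ends of $J$, and by continuity $g_t$ is constant on $J$.

For $t>0$, use induction. On a return arc $R^{-\tau}J'$ we have $g_t=g_{t-N\tau}\circ R^\tau$, which is constant by the induction hypothesis. By $(**)$, $g_t$ is constant on $J$.

**Step 5: Contradiction.** For almost every $x$, the point $T^{-n}x$ lies in the middle third of one of these arcs for infinitely many $n$. If $y\in W^u(x)$, then $T^{-n}y$ lies in the same arc for all large such $n$. Since $g_n$ is constant there, $g(y)=g(x)$.

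By Lemma 1(c), $g$ is Pinsker-measurable. Hence
$$H(q(g_1)\mid\mathcal E_0)\le H\big(q(g_1)\mid q(g_0),q(g_{-1}),\dots\big)=0,$$
contradicting the choice of $q$.

#### Case 2: The integral converges

This case uses only $h_\mu(T)>0$. Normalize $\omega(1)=1$, and let $n_j$ be the largest power of two not exceeding $1/\omega(2^{-j})$. Concavity gives $n_{j+1}/n_j\in\{1,2\}$.

Starting from $[0,1]$, retain $n_j$ dyadic intervals at level $j$, by keeping either both halves of every retained interval or only the left half. Give each retained interval mass $1/n_j\le2\omega(2^{-j})$. The distribution function $S:\mathbb R\to[0,1]$ of the limiting measure is $\omega$-continuous, and is constant on each discarded interval.

The retained lengths $p_j=n_j2^{-j}\le2^{-j}/\omega(2^{-j})$ are summable, because the integral converges. So the discarded intervals $I$ fill $[0,1]$ up to a null set, and
$$\sum_I|I|\log_2(1/|I|)=\sum_{j\ge1}j(p_{j-1}-p_j)\le\sum_{j\ge0}p_j<\infty .$$
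It follows that $S(U)$ is discrete with finite entropy whenever $U$ has a density bounded by one.

Since $h_\mu(T)>0$, some closed set $\Gamma$ is not Pinsker-measurable. If $c$ is uniform on $[0,1]$ and independent of $x$, then $j\,d(x,\Gamma)-c$ has a density bounded by one. Conditioning on $c$ does not increase entropy, so we can fix $c_j\in[0,1]$ for which
$$g^{(j)}(x)=S\big(j\,d(x,\Gamma)-c_j\big)$$
is almost surely discrete with finite entropy.

These functions are $\omega$-continuous and converge pointwise to $\mathbf 1_{M\setminus\Gamma}$. If all were self-predictable, all would be Pinsker-measurable, and so would $\Gamma$. Hence one of them is not self-predictable. ∎

### A.5 Proof of Corollary 1

Self-predictability and stationarity give $\mathcal E_{-n}=\mathcal E_0$ for every $n$. Under strong mixing, which includes independence, each event $\{g_0>a\}$ is then independent of itself. So $g$ is almost surely constant.

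An MDS in any filtration is an MDS in its own. Stationarity and martingale convergence then give $\mathbb E[g_1\mid\mathcal E_0]=0$. By self-predictability, the left side equals $g_1$. ∎

### A.6 Proof of Theorem 4

Let $\lambda>1$ be the modulus of the expanding eigenvalue. A Markov partition into parallelograms [19] codes $T$ by a mixing shift of finite type $X$, with symbols $(a_j)$ and entropy $\log\lambda$. Within a parallelogram, $(a_j)_{j\ge0}$ determines the unstable coordinate $s$, and $(a_j)_{j\le0}$ determines the stable coordinate $v$. Forward cylinders of length $l$ correspond to $s$-intervals of length comparable to $\lambda^{-l}$.

**Step 1: Construction.** Choose a proper irreducible subshift of finite type $Y\subset X$ with entropy greater than $\alpha\log\lambda$ [20]. Take a word of $X$ that does not occur in $Y$ but whose last symbol does. Let $w=w_0\cdots w_{n-1}$ be its shortest suffix that does not occur in $Y$. Then $n\ge2$, and $w_1\cdots w_{n-1}$ occurs in $Y$. The points with $a_0\cdots a_{n-1}=w$ form a parallelogram $I\times I'$.

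Set $a_0=w_0$, and draw $a_1a_2\cdots$ from the measure of maximal entropy of $Y$, conditioned to begin with $w_1\cdots w_{n-1}$. This defines a measure on $I$ that gives cylinders of length $l$ mass $O(\lambda^{-\alpha l})$. Its distribution function $S$ is therefore $\alpha$-Hölder. Under this measure $w$ never occurs again, so $S$ is constant on every cylinder that contains a second occurrence of $w$.

Choose a nonzero linear combination $\psi$ of $\sin\pi y$ and $\sin2\pi y$ with $\int_I\psi(S(s))\,ds=0$. Choose a nonzero Lipschitz function $b$ on $I'$ that vanishes at its ends. Define
$$g(s,v)=\psi(S(s))\,b(v)\quad\text{on }I\times I',$$
and $g=0$ elsewhere. This function is nonzero and $\alpha$-Hölder.

**Step 2: Martingale property.** Let $\sigma_t$ be the first time after $t$ at which an occurrence of $w$ begins. Let $\mathcal G_t$ be generated by the symbols up to the stopping time $\sigma_t+n-1$. These $\sigma$-fields increase with $t$, and $g_t$ is $\mathcal G_t$-measurable by the constancy of $S$ on the cylinders above.

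If $\sigma_t>t+1$, then $g_{t+1}=0$. If $\sigma_t=t+1$, then $\mathcal G_t$ determines the stable coordinate of $T^{t+1}x$, while the unstable coordinate is conditionally uniform on $I$. In both cases, $\mathbb E[g_{t+1}\mid\mathcal G_t]=0$. ∎

### A.7 Proof of Theorem 5

By self-predictability and martingale convergence, $\Psi_m(e_{t-m:t-1})\to e_t$ almost surely and in $L^1$, for each $t$. Hence $\delta_m\to0$.

Without a change, Markov's inequality and a union bound give $\mathbb P(\hat\tau_m\le n)\le n\sqrt{\delta_m}$. Therefore
$$\mathbb E\hat\tau_m\ge\sum_{n\ge0}\big(1-n\sqrt{\delta_m}\big)_+\ge\frac1{2\sqrt{\delta_m}} .$$

With a change, the two error streams coincide before $\tau^\dagger$. For every $n$,
$$\mathbb P(\hat\tau_m<\tau^\dagger)\le\mathbb P(\tau^\dagger>n)+n\sqrt{\delta_m},$$
so this probability tends to zero. On $\{\tau^\dagger=t\}$, the statistic at time $t$ converges almost surely to $|e'_t-e_t|>0$, while the threshold tends to zero. Hence $\mathbb P(\hat\tau_m>\tau^\dagger)\to0$ as well. ∎
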